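# Bounding the Error of Low Rank and Low Precision Decomposition using Orthogonal Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The CALDERA algorithm of Saha, Sagan, Srivastava, Goldsmith and Pilanci compresses a weight matrix as $W\approx Q+LR$, with all three matrices quantized. This work gives a short proof of its approximation error theorem. The error of the factors is split by two applications of Pythagoras' theorem. The error of the backbone $Q$ is bounded by projecting away $k$ columns of rounding noise, which replaces the Marchenko–Pastur analysis. The resulting bound is non-asymptotic and implies the original one under the original dynamic ranges, bit-budgets and noise model, with two hypotheses removed. A transposition in the printed initialization has to be corrected, and the proof covers two ways of correcting it.

## 1 Introduction

Most of the memory occupied by a large language model goes to its weight matrices. CALDERA [1] replaces each of them with a coarsely quantized backbone $Q$ plus a product $LR$ of quantized rank-$k$ factors. Its main theorem ([1, Thm. 4.1], formally [1, Thm. C.4]) makes two assertions. First, with enough bits, the factors come within $\epsilon$ of the best rank-$k$ correction to the backbone. Second, the error remaining after that correction obeys an explicit bound that decreases with $k$.

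The original proof solves a rank-constrained regression problem, expands the error in both quantization noises and their product, and invokes a norm bound for subgaussian matrices. It then integrates the Marchenko–Pastur density using an estimate of its inverse distribution function. The proof given here consists of three short lemmas (App. B) and uses no result of [1]. Beyond elementary linear algebra, it needs only Hoeffding's inequality and a net of the sphere. For small $\epsilon$ it needs neither.

### 1.1 Significance and Related Works

**Quantization with Error Feedback**: The backbone is computed by LDLQ [3], which is equivalent to OPTQ [4]. Identity (2) below comes from [3].

**Quantized Low-Rank Factors**: The closest work is [1], together with its predecessor LPLR [2], and no other proof of the theorem is known to the author. Two ideas are retained from these papers: the least squares factor is compared with an ideal factor, and saturation is charged the error of the zero approximation. Optimal unquantized corrections are also studied in QERA [5]. Zhang and Saab [6] prove lower bounds for $Q+LR$ approximation, and upper bounds for a different algorithm.

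**Spectra of Rounding Errors**: Ma, Yu and Drineas [7] bound the trailing singular values of a stochastically rounded matrix from below, whereas an upper bound is needed here. The net argument in Lemma B.1 is textbook material [8, §4.4], and [7, Lemma 3.1] also applies it to a projected rounding error. Projecting a random column away from its predecessors is a standard device in random matrix theory; see, for example, [9].

## 2 Problem Formulation

Let $W\in\mathbb R^{n\times d}$, and let the calibration matrix $X\in\mathbb R^{m\times d}$ have rank $m\le d$. The objective is $\|(Q+LR-W)X^\top\|_F^2$, where $L\in\mathbb R^{n\times k}$, $R\in\mathbb R^{k\times d}$ and $1\le k\le\min\{m,n\}$.

Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme nonzero eigenvalues of $H=X^\top X/m$. (A zero $\lambda_{\min}$ would make the ranges in [1] infinite.) Put
$$s=\sqrt{m\lambda_{\min}},\qquad S=\sqrt{m\lambda_{\max}}=\|X\|_2,\qquad \kappa=S/s .$$

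A quantizer with dynamic range $\rho$ and bit-budget $B$ has step $\Delta=2\rho/(2^B-1)$. It *saturates* if an input entry lies outside $[-\rho,\rho]$. Only the following property is used.

> Given everything that precedes an unsaturated call, the entrywise errors are independent and centered, and each takes values in an interval of length $\Delta$.

Each error therefore has magnitude at most $\Delta$ and variance at most $\Delta^2/4$. Both quantizers analyzed in [1] qualify. They are stochastic rounding, and subtractive dithering, whose error is uniform with variance $\Delta^2/12$.

The quantizers for the three matrices are $\mathcal Q_Q,\mathcal Q_L,\mathcal Q_R$. As in [1], $\mathcal Q_Q$ is assumed not to saturate, and the initial factors are set to zero if $\mathcal Q_L$ saturates.

## 3 Algorithm: CALDERA and its Initialization

**Backbone**: Write $X^\top X=(I+M)D(I+M)^\top$, with $M$ strictly upper triangular and $D$ diagonal and nonnegative. LDLQ computes $Q_0=\mathcal Q_Q(W+(W-Q_0)M)$ one column at a time. Its rounding error, defined as in the proof of [1, Thm. C.4], is
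$$\eta=Q_0-W-(W-Q_0)M=(Q_0-W)(I+M).\tag{1}$$
With $A=W-Q_0$ and $Y=AX^\top$, it follows that
$$YY^\top=\eta D\eta^\top.\tag{2}$$

**Initializing $R$**: Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$. Let $Y_k=U\Sigma Z^\top$ be its rank-$k$ truncated SVD, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. The ranges in [1] presuppose $\sigma_k>0$. If this fails, lower $k$ to $\operatorname{rank}Y$, which leaves $\|Y-Y_k\|_F=0$ unchanged.

Put $G=X^\dagger Z$, so that $XG=Z$. Take the QR factorization $G=VT$, where $V\in\mathbb R^{d\times k}$ has orthonormal columns and $T$ is upper triangular. Then
$$R_*=\Sigma V^\top,\qquad R_0=\mathcal Q_R(R_*).\tag{3}$$

**Initializing $L$**: The left factor is fitted by least squares and quantized:
$$\hat L=Y(R_0X^\top)^\dagger,\qquad L_0=\mathcal Q_L(\hat L).$$

**Refinement**: Later iterations replace the stored triple only when the objective decreases. It therefore suffices to bound the error of $(Q_0,L_0,R_0)$.

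**A necessary correction**: Line 4 of [1, Alg. 2] quantizes $\Sigma U^\top$. This matrix is $k\times n$ rather than $k\times d$, because it is a right factor for $A^\top$ rather than for $A$. Equation (3) keeps $\Sigma$ and replaces $U$ by an orthonormal basis of the row space of the optimal correction $U\Sigma G^\top$. Alternatively, line 4 can be kept verbatim and $A^\top$ factorized. App. D treats that version and shows that a correction is needed even when $n=d$.

## 4 Approximation Error Analysis

Let $v$ bound the conditional variance of the entries of $\eta$. One can always take $v=\Delta_Q^2/4$, and under subtractive dithering one can take $v=\Delta_Q^2/12$.

**Theorem 4.1. Approximation error of CALDERA (Informal).** *With the dynamic ranges and bit-budgets of [1], for every $\epsilon>0$ the output satisfies*
$$\mathbb E\|(Q+LR-W)X^\top\|_F^2\le\sum_{i>k}\mathbb E\lambda_i(\eta D\eta^\top)+\epsilon\le(n-k)(d-k)\,m\lambda_{\max}v+\epsilon.\tag{4}$$

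The formal version is Theorem B.4. It needs neither the lower bound on $k$ nor the upper bound on $\epsilon$ assumed in [1].

The middle expression in [1] carries an extra factor $m$. It agrees with (4) when $D$ is taken from $H$ instead of $mH$, and the proof in [1] likewise derives the sum in (4). Both final bounds of [1] follow from (4), with "$\le$" in place of the asymptotic "$\lesssim$".

**(i) The bound of [1, Thm. 4.1].** Since $1-\frac kn\le(1-\frac k{2n})^2$ and $v\le\Delta_Q^2/4$, either quantizer gives
$$\frac1{nm}\mathbb E\|(Q+LR-W)X^\top\|_F^2\le\frac{4d\lambda_{\max}\rho_Q^2}{\pi(2^{B_Q}-1)^2}\Big(1-\frac k{2n}\Big)^2+\frac{\epsilon}{nm}.$$
This holds even without the factor $4/\pi$.

**(ii) The bound of [1, Thm. C.4].** That bound is
$$\frac{4md\lambda_{\max}\rho_Q^2}{\pi(2^{B_Q}-1)^2}\Big(1-\frac kn\Big)\Big(n-\frac k2\Big)+\epsilon.\tag{5}$$
The right side of (4) is at most (5) whenever
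$$v\Big(1-\frac kd\Big)\le\frac{\Delta_Q^2}{\pi}\Big(1-\frac k{2n}\Big).$$
The proof in [1] assumes subtractive dithering at this step. Under that assumption the condition holds for all $n,d,k$, because $\frac1{12}<\frac1{2\pi}$. It also holds for stochastic rounding if $d\le2n$ or $k\le(2-\frac\pi2)n$. App. D shows that some restriction is unavoidable for stochastic rounding.

### 4.1 Analysis Outline

The quantizer $\mathcal Q_L$ can saturate only if a $k\times k$ compression of the noise in $R_0$ has norm above $\sigma_k/2$, and this is rare (Lemma B.1). Otherwise, two orthogonality relations bound the error of every realization by $\|Y-Y_k\|_F^2$ plus one term for each quantizer (Lemma B.2). No cross terms arise, so the noise in $R_0$ is never conditioned on non-saturation.

By (2), $\|Y-Y_k\|_F^2$ is the sum of the trailing eigenvalues of $\eta D\eta^\top$. Projecting away the first $k$ columns of $\eta$ leaves $d-k$ columns in $n-k$ dimensions, which gives the last inequality of (4) (Lemma B.3).

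## 5 Conclusions

The error guarantee of CALDERA was derived from orthogonal projections, second moments and one union bound. The derivation holds in every dimension, and it does not require the LDLQ errors to be independent across columns or identically distributed.

## Appendix A. Notations

The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\dagger$ denotes the pseudoinverse. Eigenvalues are listed in decreasing order. The ranges $\rho_Q,\rho_L,\rho_R$ are called $\mathrm R,\mathrm R_{\rm L},\mathrm R_{\rm R}$ in [1]. The rounding errors of the factors are $E_R=R_0-R_*$ and $E_L=L_0-\hat L$. The standard facts (F1)–(F4) are collected in App. C.

## Appendix B. Derivations for the Approximation Error

### B.1 Dynamic Ranges of Quantizers

Throughout B.1 and B.2, the backbone $Q_0$ is held fixed. Put
$$t=\sqrt{\max\{0,\ \ln(8\|Y\|_F^2/\epsilon)\}},\qquad \tau=\sqrt d+\sqrt k+t.$$
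The ranges and budgets are those of [1, Thm. C.4], whose unspecified absolute constant can be taken to be $C=2$:
$$\rho_R=\sigma_1,\qquad \rho_L=\frac{2\sigma_1}{s\sigma_k},\tag{6}$$
$$2^{B_L}-1\ge\frac{4\sigma_1^2\kappa}{\sigma_k}\sqrt{\frac{nk}\epsilon},\qquad 2^{B_R}-1\ge2\sigma_1\kappa\sqrt{\frac{kd}\epsilon},\qquad 2^{B_R}\ge\frac{4C\sigma_1\tau}{\sigma_k\ln2}.\tag{7}$$
Since $8/\ln2>9$ and $\sigma_1\tau/\sigma_k\ge1$, the last condition gives $2^{B_R}-1\ge8\sigma_1\tau/\sigma_k$. In terms of step sizes, (6) and (7) therefore imply
$$\Delta_L^2\le\frac{\epsilon}{nk\sigma_1^2S^2},\qquad \Delta_R^2\le\frac{\epsilon}{kd\kappa^2},\qquad \Delta_R\le\frac{\sigma_k}{4\tau}.\tag{8}$$

**Lemma B.1 (Saturation).** *The quantizer $\mathcal Q_R$ never saturates, and $\mathcal Q_L$ saturates with probability at most $\epsilon/(8\|Y\|_F^2)$.*

*Proof.* The entries of $R_*$ are bounded by $\|R_*\|_2=\sigma_1$, which proves the first claim.

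The columns of $V$ are orthonormal and lie in the row space of $X$, and $R_0V=\Sigma+E_RV$. Hence, for every unit vector $x\in\mathbb R^k$,
$$\|XR_0^\top x\|\ge s\|V^\top R_0^\top x\|\ge s\,(\sigma_k-\|E_RV\|_2).$$
If $\|E_RV\|_2\le\sigma_k/2$, this gives $\|\hat L\|_2\le2\sigma_1/(s\sigma_k)=\rho_L$, so $\mathcal Q_L$ does not saturate.

Otherwise, by (F2), one of at most $81^k$ fixed pairs of unit vectors satisfies $x^\top E_RVy>\sigma_k/4$. For a fixed pair, this quantity is a linear combination of the entries of $E_R$ whose squared coefficients sum to one. By (F3) and (8), the saturation probability is at most
$$81^k e^{-\sigma_k^2/(8\Delta_R^2)}\le81^ke^{-2\tau^2}\le e^{-t^2}\le\frac{\epsilon}{8\|Y\|_F^2}.$$
The middle step uses $\tau^2\ge4k+t^2$ and $81<e^8$. ∎

### B.2 Approximation Error of the Low-Rank Factors

**Lemma B.2 (Factors).** $\ \mathbb E\|L_0R_0X^\top-Y\|_F^2\le\sum_{i>k}\sigma_i^2+\epsilon$.

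*Proof.* Let $L_*=U\Sigma T^\top\Sigma^{-1}$, so that $L_*R_*X^\top=U\Sigma G^\top X^\top=Y_k$. The matrix $T^\top$ is lower triangular, and $\sigma_i/\sigma_j\le1$ for $i\ge j$. Hence
$$\|L_*\|_F\le\|T\|_F=\|G\|_F\le\sqrt k/s.$$

Whenever $\mathcal Q_L$ does not saturate,
$$\begin{aligned}
\|L_0R_0X^\top-Y\|_F^2&=\|\hat LR_0X^\top-Y\|_F^2+\|E_LR_0X^\top\|_F^2\\
&\le\|L_*R_0X^\top-Y\|_F^2+\|E_LR_0X^\top\|_F^2\\
&=\|Y-Y_k\|_F^2+\|L_*E_RX^\top\|_F^2+\|E_LR_0X^\top\|_F^2.
\end{aligned}\tag{9}$$
The first line holds because the rows of the least squares residual are orthogonal to those of $R_0X^\top$. The second is the optimality of $\hat L$. The third holds because the columns of $L_*$ lie in the span of $U$, to which the columns of $Y-Y_k$ are orthogonal.

The first term of (9) equals $\sum_{i>k}\sigma_i^2$. The second is nonnegative, so its expectation may be taken over all outcomes. By (F1), (8) and $\|X\|_F^2\le dS^2$,
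$$\mathbb E\|L_*E_RX^\top\|_F^2\le\frac{\Delta_R^2}4\cdot\frac k{s^2}\cdot dS^2\le\frac\epsilon4.$$

For the third term, (8) gives $\|R_0\|_F\le\sqrt k\,\sigma_1+\sqrt{kd}\,\Delta_R\le\frac32\sqrt k\,\sigma_1$. Thus, for any $R_0$ that does not cause saturation, (F1) and (8) yield
$$\mathbb E\big[\|E_LR_0X^\top\|_F^2\,\big|\,R_0\big]\le\frac{\Delta_L^2}4\cdot n\cdot\frac94k\sigma_1^2S^2\le\frac{9\epsilon}{16}.$$

On saturation the error is $\|Y\|_F^2$, which contributes at most $\epsilon/8$ by Lemma B.1. Finally, $\frac14+\frac9{16}+\frac18<1$. ∎

**Remark**: If $\epsilon\le\kappa^2\sigma_k^2/4$, the second bound in (8) already gives $\|E_R\|_F\le\sqrt{kd}\,\Delta_R\le\sigma_k/2$ for every outcome. Saturation is then impossible and the bound on $\|R_0\|_F$ still holds. The net argument and the third condition in (7) can both be dropped. The smallest remaining budgets average to
$$\frac12\log_2\frac{k\kappa^2\sigma_1^3\sqrt{nd}}{\epsilon\sigma_k}+O(1).$$
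Replacing $\epsilon$ by $nm\epsilon$ gives the average bit-budget stated in [1, Thm. 4.1].

### B.3 Trailing Eigenvalues of the Backbone Error

**Lemma B.3 (Backbone).** $\ \sum_{i>k}\mathbb E\lambda_i(\eta D\eta^\top)\le(n-k)(d-k)S^2v$.

*Proof.* Let $\eta_1,\dots,\eta_d$ be the columns of $\eta$. Choose an orthogonal projector $P$ of rank $n-k$ that annihilates $\eta_1,\dots,\eta_k$ and depends only on these columns. By (F4),
$$\sum_{i>k}\lambda_i(\eta D\eta^\top)\le\operatorname{tr}(P\eta D\eta^\top)=\sum_{j>k}D_{jj}\|P\eta_j\|^2.$$
For $j>k$, condition on everything that precedes the rounding of column $j$. This fixes $P$, so (F1) gives $\mathbb E\|P\eta_j\|^2\le(n-k)v$. Moreover,
$$D_{jj}\le D_{jj}+\sum_{l>j}M_{jl}^2D_{ll}=(X^\top X)_{jj}\le S^2.$$
Summing over the $d-k$ indices $j>k$ proves the lemma. ∎

### B.4 Proof of Theorem 4.1

**Theorem B.4. Approximation error of CALDERA (Formal).** *In the setting of §2 and §3, let $\epsilon>0$. Suppose that for each realization of $Q_0$ the ranges and budgets satisfy (6) and (7) with $C=2$. Then the returned $Q,L,R$ satisfy (4), where the expectation is over all three quantizers.*

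*Proof.* The returned triple has error at most $\|L_0R_0X^\top-Y\|_F^2$. Apply Lemma B.2 conditionally on $Q_0$, and note that $\sigma_i^2=\lambda_i(\eta D\eta^\top)$ by (2). Averaging over $Q_0$ gives the first inequality of (4). The second is Lemma B.3 with $S^2=m\lambda_{\max}$. ∎

## Appendix C. Auxiliary Results

**(F1) Second moments.** If $E$ has independent centered entries of variance at most $v$, and $P,F$ are fixed, then $\mathbb E\|PEF\|_F^2\le v\|P\|_F^2\|F\|_F^2$. Indeed, $PEF=\sum_{ij}E_{ij}(Pe_i)(e_j^\top F)$, and the cross terms have mean zero.

**(F2) Nets** [8, §4.2]. The unit sphere of $\mathbb R^k$ has a $\frac14$-net $\mathcal N$ with at most $9^k$ points. Every $k\times k$ matrix $N$ satisfies $\|N\|_2\le2\max_{x,y\in\mathcal N}x^\top Ny$, because moving a maximizing pair to the net changes the form by at most $\|N\|_2/2$.

**(F3) Hoeffding's inequality** [8, §2.2]. Let $\xi_i$ be independent and centered, each taking values in an interval of length $\Delta$. If $\sum a_i^2=1$, then $\Pr(\sum a_i\xi_i\ge u)\le e^{-2u^2/\Delta^2}$ for every $u>0$.

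**(F4) Ky Fan's minimum principle.** If $N$ is a symmetric $n\times n$ matrix and $P$ is an orthogonal projector of rank $n-k$, then $\sum_{i>k}\lambda_i(N)\le\operatorname{tr}(PN)$.

## Appendix D. Limitations and Further Discussions

**The printed initialization needs a correction**: Take $X=I_2$, $A=e_1e_2^\top$ and $k=1$. Line 4 of [1, Alg. 2] then quantizes $\pm e_1^\top$. As $B_R\to\infty$, the quantity $\min_L\|LR_0-A\|_F^2$ tends to $1$, although the optimal rank-one error is $0$.

**Keeping line 4 verbatim**: Theorem B.4 also holds if $A^\top$ is factorized, with
$$R_*=\Sigma U^\top,\qquad \hat L=X^\dagger Y^\top R_0^\dagger,\qquad A\approx(L_0R_0)^\top.$$
Since the shapes of the factors are exchanged, so are $n$ and $d$ in $\tau$, (7) and (8). Nothing changes when $n=d$.

The least singular value of $R_0$ is at least $\sigma_k-\|E_RU\|_2$. Hence $\|\hat L\|_2\le\rho_L$ whenever $\|E_RU\|_2\le\sigma_k/2$, and the union bound of Lemma B.1 applies with $U$ in place of $V$. Comparing $\hat L$ with $G$, the three steps of (9) give
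$$\|XL_0R_0-Y^\top\|_F^2\le\|Y-Y_k\|_F^2+\|E_R\|_F^2+\|XE_LR_0\|_F^2.$$
By (F1), the last two terms contribute at most $kn\Delta_R^2/4\le\epsilon/4$ and $\frac14\Delta_L^2\,dS^2\cdot\frac94k\sigma_1^2\le9\epsilon/16$. The rest of the proof is unchanged.

**The constant in (5) depends on the dither**: Use stochastic rounding with $X=I_d$, $W=0$, $k=n/2$ and $d=n^3$. Then $M=0$ and $D=I$. Zero is midway between two grid points, so $\eta$ has independent entries $\pm\Delta_Q/2$, and
$$\mathbb E\Big\|\frac{4\,\eta\eta^\top}{\Delta_Q^2d}-I\Big\|_F^2=\frac{n(n-1)}d\to0\qquad(n\to\infty).$$
It follows that $\sum_{i>k}\mathbb E\lambda_i(\eta\eta^\top)\sim(n-k)d\Delta_Q^2/4$. This is $\pi/3>1$ times the first term of (5). The subtractive dithering assumed in the proof of [1, Thm. C.4] therefore cannot simply be dropped from that bound. Inequality (4) and the bound of [1, Thm. 4.1] hold for both quantizers.

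**Scope**: Like the analysis in [1], this one concerns dithered scalar quantizers and an unsaturated backbone. It does not cover the lattice quantizers used in the experiments of [1].
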